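\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\kp}{\trianglerighteq}
\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\ep}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\begin{document}

\title{Subjective States without Lotteries:\\ Representation and Identification for Rich Menu Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We axiomatize and identify additive subjective state spaces without using lotteries. The results concern continuous preferences over menus from a connected space whose closure operator has finite complexity and satisfies a richness condition. Richness is generic for smooth additive models with at least two states and three goods. Two axioms yield an additive representation on a dense open set of alternatives, and on all alternatives in open commodity spaces with free disposal. If two states have the same sign, then every summable representation with countably many states gives the same cardinal utility, apart from best and worst menus. If the state utilities are also Lipschitz, every $K$-state representation on a finite $\delta$-dense set recovers that utility, at interior levels, within $O(K^2\delta)$. This rate is sharp.
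\end{abstract}

\section{Introduction}

This paper asks whether lotteries are needed to identify an agent's subjective states. In the model of Kreps (1979), an agent picks a menu today and an item from it tomorrow. She acts as if tomorrow's taste were uncertain, and values a menu by adding up, over her possible tastes, the best that the menu can do for each.

Behavior does not pin down these tastes. For example, suppose that she ranks the menus from $\{a,b,c\}$ by their size. We may give her three states, each assigning utility one to a single item and zero to the rest. Menus of sizes one, two and three are then worth $1$, $2$ and $3$. We may also add three states that each assign utility one to two items. The values become $3$, $5$ and $6$, and her behavior is the same.

Dekel, Lipman and Rustichini (2001), henceforth DLR, resolved the difficulty by passing to menus of lotteries, imposing independence, and requiring each taste to be an expected utility. Hamze Bajgiran and Echenique (2022) proposed to replace the convex hull in DLR by an abstract closure operator. They measured the complexity of an operator by the number of weak orders needed to generate it, and obtained an additive representation on finite sets. That representation is neither minimal nor unique. So the question remains whether closure operators can deliver what lotteries were introduced for: a state space that is determined by behavior.

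We show that they can. The alternatives form a connected, locally connected, separable metric space, with no mixture operation and no given coordinates. We assume that the preference is continuous and \emph{rich}. Roughly, richness says that its closure operator has a finite complexity $k\geq2$, that every region contains $k$ alternatives none of which is made redundant by the others, and that such menus can be deformed into one another. There are three results.

The first is a representation (Theorem~\ref{thm:rep}). The closure operator reveals when two additions to a menu serve unrelated purposes. Our main axiom says that the value of two unrelated additions is determined by their separate values. With one auxiliary axiom, it yields an additive representation with exactly $k$ states, each positive or negative. Both axioms are necessary for a continuous representation with $k$ states. The representation holds on a dense open set of alternatives, and everywhere if the alternatives form an open set of commodity bundles with free disposal.

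The second is identification (Theorem~\ref{thm:id}). A continuous representation with $k$ states is unique up to labels and a common change of scale. If two of its states have the same sign, then every additive representation with finitely many states, or countably many summable states, has the same cardinal utility away from best and worst menus. No functional form is imposed on the rival states. If they are positive, continuous and nowhere locally constant, they describe exactly the same $k$ tastes. Hence finite, rich models need no expected-utility restriction for their identification.

The third result returns to finite sets (Theorem~\ref{thm:fin}). Suppose in addition that the true state utilities are Lipschitz, and that we see only the menus from a $\delta$-dense finite set. Any additive model with $K$ states that fits the ranking recovers the true cardinal utility within $O(K^2\delta)$, on any compact interval of interior utility levels. An example on the unit square attains this rate. In the worst case, then, Kreps' cardinal indeterminacy sets in when the analyst allows on the order of $\delta^{-1/2}$ states.

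\section{Literature Review}

Additive representations over menus of lotteries are due to DLR and to Dekel, Lipman, Rustichini and Sarver (2007). Gul and Pesendorfer (2001) treat one positive and one negative state. Kopylov (2009) and Dekel, Lipman and Rustichini (2009) treat finitely many. All of these papers use independence. DLR also show that their state space is minimal without the expected-utility restriction, but their uniqueness theorem maintains it. Nehring (1999) obtains a cardinal utility over menus by making the menu itself uncertain.

On finite sets, Gorno (2016) and Hamze Bajgiran and Echenique (2022) show that every menu preference has a signed additive representation. The generation of closure operators by orders is studied by Richter and Rubinstein (2015) and Chambers, Miller and Yenmez (2020). Kopylov (2018) and Hamze Bajgiran and Echenique (2022) compute the least number of states in a non-additive representation as a width. Lemma~\ref{lem:test} is that argument carried to infinite sets, and we claim no novelty for it.

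Our main axiom is a menu version of the Reidemeister and tradeoff conditions of conjoint measurement, and we use the classical two-factor theorem (Debreu, 1960; Wakker, 1989). Chateauneuf and Wakker (1993) pass from local to global additivity on subsets of a given product, under additional connectedness conditions. Here the coordinates must be derived from the preference, and the operation of union replaces those conditions. Wakker (1993) observed that additive utilities can become infinite at extreme points, as they do in Example~\ref{ex:log}. Uniqueness in that literature holds the coordinates fixed, whereas a rival representation in our setting may use entirely different states.

Chambers, Echenique and Lambert (2021, 2023) study the recovery of preferences and utilities from finite data. Theorem~\ref{thm:fin} restricts the fitted model only through its number of states. One step of its proof is a stability estimate in the spirit of Hyers (1941).

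\section{Model and preliminaries}

\subsection{Preliminary definitions and notation}

Throughout, $X$ is a connected, locally connected, separable metric space. A \df{menu} is a nonempty finite subset of $X$, and menus carry the Hausdorff metric. A \df{preference} $\kp$ is a complete and transitive relation on menus, with indifference $\approx$. It is \df{continuous} if its upper and lower contour sets are closed. Kreps' axioms are \df{desire for flexibility} ($A\cup B\kp A$) and \df{ordinal submodularity} ($A\approx A\cup B$ implies $A\cup C\approx A\cup B\cup C$). We assume them only where stated.

\begin{definition}
An \df{additive representation} of $\kp$ is a utility function of the form
\[
U(A)=\sum_{s\in S}\ep_s\max_{A}u_s,\qquad \ep_s\in\{1,-1\},\quad u_s:X\to\R,
\]
with $S$ finite or countable. If $S$ is infinite we require \df{summability}: each point has a neighborhood $O$ with $\sum_s\sup_O|u_s|<\infty$. State $s$ is \df{positive} or \df{negative} according to $\ep_s$. The representation is \df{continuous} if every $u_s$ is.
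\end{definition}

Probabilities of states are absorbed into the $u_s$. We write $e_s$ for the unit vectors of $\R^k$ and $p\vee q$ for the coordinatewise maximum.

\subsection{Closure operators}

An alternative is redundant for a menu if adding it never matters, whatever else is added. The \df{closure operator} of $\kp$ collects the redundant alternatives:
\[
f(A)=\{x\in X: A\cup B\cup\{x\}\approx A\cup B\text{ for every finite }B\subseteq X\}.
\]
Clearly $A\subseteq f(A)$ and $f$ is monotone. If $B\subseteq f(A)$ is finite, then deleting its elements one at a time gives $A\cup B\approx A$ and $f(A\cup B)=f(A)$. So menus with the same closure are indifferent. Under Kreps' axioms, $f$ is the operator that he used.

Weak orders $\succeq_1,\dots,\succeq_k$ on $X$, not necessarily continuous, \df{generate} $f$ if
\[
f(A)=\{x:\text{for each $s$ there is $a\in A$ with }a\succeq_s x\}
\]
for every menu $A$. Following Hamze Bajgiran and Echenique (2022), we call the least such $k$ the \df{minimum number of weak orders} (MNWO). It can be read from behavior.

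\begin{lemma}\label{lem:test}
The MNWO is at most $k$ if and only if, among any $k+1$ pairs $(A_i,x_i)$ with $x_i\notin f(A_i)$, there are $i\neq j$ with $x_i\notin f(A_i\cup A_j)$.
\end{lemma}

\subsection{Richness}

Suppose that the MNWO is $k$, with $2\leq k<\infty$. An element $a$ of a menu $A$ is \df{essential} if $a\notin f(A\setminus\{a\})$, where $f(\emptyset)=\emptyset$. Equivalently, $a$ is the unique best element of $A$ in one of the generating orders. A menu is \df{full} if it has $k$ elements, all essential.

\begin{definition}
A preference is \df{rich} if its MNWO is finite and at least two, and:
\begin{enumerate}
\item[(R1)] every nonempty open subset of $X$ contains a full menu;
\item[(R2)] the full menus cannot be partitioned into two nonempty relatively open classes in such a way that full menus with the same closure always lie in the same class.
\end{enumerate}
\end{definition}

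Condition (R1) says that the agent's tastes disagree in every region. Condition (R2) says that the full menus form a connected space once menus with equal closures are identified. Richness does not bound the number of states by the dimension of $X$.

\begin{proposition}\label{prop:rich}
Let $\kp$ have an additive representation with $k\geq2$ states $u_1,\dots,u_k$, of any signs. Then $\kp$ is rich, with MNWO equal to $k$, in each of these cases:
\begin{enumerate}
\item $X\subseteq\R^d$ is convex, and the $u_s$ are nonconstant affine functions that induce distinct orders on $X$.
\item $X\subseteq\R^d$ is open, the $u_s$ are $C^1$, and the set of points at which their gradients are nonzero and point in $k$ different directions is dense and connected.
\end{enumerate}
If $X\subseteq\R^d$ is open, $d\geq3$, and $u_1,\dots,u_k$ are any $C^\infty$ functions, then the functions $u_s(x)+b_s\cdot x$ fall under the second case for almost every $(b_1,\dots,b_k)$.
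\end{proposition}

The first case contains the finite lottery models. The second contains, for instance, any $k\geq 2$ distinct Cobb--Douglas tastes on $\R^d_{++}$ with $d\geq2$.

\section{An additive representation}

Consider a diner who may want either fish or meat. A better fish dish and a better meat dish improve a menu for unrelated reasons. Two new fish dishes do not, since some third fish dish is made redundant by either of them. The closure operator detects the difference.

\begin{definition}
Finite sets $C$ and $D$ are \df{unrelated} at the menu $A$ if
\[
f(A\cup C\cup E)\cap f(A\cup D\cup E)=f(A\cup E)\quad\text{for every finite }E\subseteq X.
\]
In that case the array
\[
\begin{pmatrix}A&A\cup D\\ A\cup C&A\cup C\cup D\end{pmatrix}
\]
is a \df{rectangle}. So is any array obtained from it by swapping rows, swapping columns, or replacing entries by menus with the same closure.
\end{definition}

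\begin{axiom}[Unrelated options]\label{ax:1}
If two rectangles are indifferent in three corresponding entries, then they are indifferent in the fourth.
\end{axiom}

\begin{axiom}[Upgrades matter]\label{ax:2}
If $Z$ is full, $x\notin f(Z)$, and all but one of the elements of $Z$ remain essential in $Z\cup\{x\}$, then $Z\cup\{x\}\not\approx Z$.
\end{axiom}

Axiom~\ref{ax:1} takes the place of independence. Axiom~\ref{ax:2} says that an alternative which displaces just one item cannot have two effects that cancel. It follows from ordinal submodularity, but it also allows a preference for commitment.

\begin{theorem}\label{thm:rep}
Let $\kp$ be continuous and rich, with MNWO equal to $k$.
\begin{enumerate}
\item If $\kp$ has a continuous additive representation with $k$ states, then it satisfies Axioms~\ref{ax:1} and~\ref{ax:2}.
\item If $\kp$ satisfies Axioms~\ref{ax:1} and~\ref{ax:2}, then there is a dense open set $X^\circ\subseteq X$ such that $\kp$, on the menus from $X^\circ$, has a continuous additive representation with $k$ states.
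\item In part 2 one may take $X^\circ=X$ if either
\begin{enumerate}
\item $X\subseteq\R^d$ is open and there is free disposal: $y\leq x$ implies $y\in f(\{x\})$; or
\item $\kp$ satisfies desire for flexibility and has no best and no worst menu.
\end{enumerate}
\end{enumerate}
\end{theorem}

In Kreps' model a single axiom is therefore enough.

\begin{corollary}
Let $\kp$ be continuous and rich, satisfy Kreps' axioms, and have no best and no worst menu. It has a continuous additive representation whose states are positive and equal in number to the MNWO if and only if it satisfies Axiom~\ref{ax:1}.
\end{corollary}

\section{Identification of the states}

We now compare this representation with all others.

\begin{theorem}\label{thm:id}
Let $\kp$ be rich, with MNWO equal to $k$, and let $U(A)=\sum_{s=1}^k\ep_s\max_Au_s$ be a continuous additive representation. Let $V(A)=\sum_{\tau\in T}\eta_\tau\max_Aw_\tau$ be any additive representation of $\kp$.
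\begin{enumerate}
\item If two states of $U$ have the same sign, there are $\alpha>0$ and $\beta$ such that $V=\alpha U+\beta$ on all menus that are neither best nor worst.
\item $V$ has at least as many positive states as $U$, and at least as many negative states. If $V$ is a continuous representation with $k$ states, then after relabeling $\eta_s=\ep_s$ and $w_s=\alpha u_s+\beta_s$, with a common $\alpha>0$.
\item If all states of $V$ are positive, and each $w_\tau$ is continuous and nowhere locally constant, then the set of orders on $X$ induced by the $w_\tau$ equals the set induced by the $u_s$.
\end{enumerate}
\end{theorem}

The sign condition in part 1 is automatic when $k\geq3$. The idea of the proof is as follows. Suppose that $V$ is a nonlinear function of $t_1+t_2$, where $t_s=\max_Au_s$. Then $t_1$ and $t_2$ interact along a whole downward-sloping line. A single state of $V$ can produce interaction only along an upward-sloping curve, which crosses that line once. Countably many states are too few.

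\section{Application: finitely many alternatives}

A set $Y\subseteq X$ is \df{$\delta$-dense} if every point of $X$ is within $\delta$ of it. An analyst who sees only the menus from a finite set $Y$ may fit any additive representation on $Y$. Its states need not resemble the true ones in any way.

\begin{theorem}\label{thm:fin}
Let $\kp$ and $U$ be as in Theorem~\ref{thm:id}. Suppose that two states have the same sign and that the $u_s$ are Lipschitz. Let $I$ be a compact interval in the interior of the range of $U$.
\begin{enumerate}
\item There is a constant $C$, depending only on $U$ and $I$, with the following property. If $Y$ is finite and $\delta$-dense, and $V$ is an additive representation with at most $K$ states of $\kp$ on the menus from $Y$, then for some $\alpha>0$ and $\beta$,
\begin{equation}\label{eq:rate}
|\alpha V(A)+\beta-U(A)|\leq CK^2\delta\quad\text{for all menus }A\subseteq Y\text{ with }U(A)\in I.
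\end{equation}
\item The rate is sharp. Let $X=[0,1]^2$, $U(A)=\max_Ax_1+\max_Ax_2$ and $I=[\frac12,\frac32]$. There is $c>0$ such that, for all $K\geq6$ and $0<\delta\leq K^{-2}$, some $Y$ and $V$ as above make the largest error in \eqref{eq:rate} at least $cK^2\delta$, for every $\alpha>0$ and $\beta$. All states of this $V$ are positive.
\end{enumerate}
\end{theorem}

Thus the analyst need not know the true number of states. Any sequence of fitted models with $K^2\delta\to0$ recovers the cardinal utility on $I$.

\section{Discussion}

Four examples explain the hypotheses of the theorems.

\begin{example}[A continuum of states]
Let $U$ have $k\geq2$ states, all positive. For $\xi$ in $H=\{\xi\in\R^k:\sum_s\xi_s=0\}$, put $w_\xi(x)=-\exp(-k\max_s(u_s(x)-\xi_s))$. Translating $\xi$ by $(\max_Au_s-U(A)/k)_s$ gives
\[
\int_H\max_Aw_\xi\,d\xi=-c\,e^{-U(A)},\qquad 0<c<\infty.
\]
So part 1 of Theorem~\ref{thm:id} fails if $V$ may have a continuum of states.
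\end{example}

\begin{example}[Opposite signs]
If $U(A)=\max_Au_1-\max_Au_2$, then for every $r$,
\[
U(A)+\max\{U(A)-r,0\}=\max_Au_1+\max_A\max\{u_1,u_2+r\}-\max_A(2u_2+r).
\]
The sign condition is therefore necessary. A rich Gul--Pesendorfer model is identified among continuous two-state models, but not among three-state models.
\end{example}

\begin{example}[Failure of (R2)]
Let $X=[-1,0]^2\cup[0,1]^2$, with two positive states $u_s(x)=x_s$. Condition (R1) holds. Replacing each $u_s$ by $u_s+\max\{u_s,0\}$ gives a different two-state representation of the same preference.
\end{example}

\begin{example}[The set $X^\circ$]\label{ex:log}
On $X=\R^2_+$, let $W(A)=\max_A(2x_1+x_2)\cdot\max_A(x_1+2x_2)$. The preference is rich and satisfies Kreps' axioms. A rectangle containing $\{0\}$ has utility zero in one row or column and constant utility in the other. All other rectangles are additive for $\log W$. Hence Axiom~\ref{ax:1} holds. By Theorem~\ref{thm:id} on $X\setminus\{0\}$, a continuous two-state representation must be an affine function of $\log W$ there. It cannot extend to the origin.
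\end{example}

Our results do not cover preferences that fail to be rich. These include preferences of infinite MNWO, and smooth models with three or more states on a line.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}

Suppose that $k$ orders generate $f$. For each $i$, some order ranks $x_i$ above all of $A_i$. Two pairs $i\neq j$ share an order $s$. If $x_i\succeq_sx_j$, then $x_i\notin f(A_i\cup A_j)$.

Conversely, call a set $M\subseteq X$ \emph{$f$-closed} if it contains the closure of every menu in it. Let $P$ be the family of nonempty $f$-closed sets that are maximal among those omitting some point. By Zorn's lemma, $x\notin f(A)$ if and only if some member of $P$ contains $A$ and omits $x$.

Suppose that $M_0,\dots,M_k\in P$ are pairwise incomparable, with $M_i$ maximal omitting $x_i$. For $j\neq i$, maximality puts $x_i$ in the closure of a menu from $M_i\cup M_j$. So there are menus $A_i\subseteq M_i$ with $x_i\in f(A_i\cup A_j)$ for all $i\neq j$, contrary to the hypothesis. By Dilworth's (1950) theorem, valid for infinite posets of finite width, $P$ is a union of $k$ chains. Let $y\succeq_sx$ if every member of the $s$th chain that contains $y$ contains $x$. These weak orders generate $f$. \qed

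\subsection{Full menus}

Let $\kp$ be continuous, with MNWO equal to $k\geq2$, and let $\succeq_1,\dots,\succeq_k$ generate $f$. By Debreu's theorem (Appendix), $\kp$ has a continuous utility $W$. Hence $\{(x,A):x\in f(A)\}$ is closed.

We identify a tuple $z\in X^k$ with the menu of its entries, and write $z_{-s}$ for the entries other than $z_s$. The full menus correspond one-to-one to the tuples in
\[
\Omega=\{z\in X^k:z_s\succ_sz_t\text{ for all }s\neq t\}.
\]
For $z\in\Omega$ and $x\in X$,
\begin{equation}\label{eq:reveal}
x\succeq_sz_s\iff z_s\in f(z_{-s}\cup\{x\}).
\end{equation}
For $z,y\in\Omega$, a \emph{join} $z\vee y$ has as its $s$th entry a $\succeq_s$-best element of $\{z_s,y_s\}$. It lies in $\Omega$ and has the closure of $z\cup y$. Also, $f(z)=f(y)$ if and only if $z_s\sim_sy_s$ for all $s$. In that case all the \emph{mixed} tuples, with $s$th entry $z_s$ or $y_s$, lie in $\Omega$.

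The set $\Omega$ is open. Indeed, if $z\in\Omega$ and $y$ is close to $z$, then neither $z_s$ nor $y_s$ lies in $f(z_{-s}\cup y_{-s})$. Only order $s$ can exclude $z_s$, so $z_s\succ_sy_t$ for all $s\neq t$. But then only order $s$ can exclude $y_s$, so $y\in\Omega$. It follows that $\Omega$ is homeomorphic to the space of full menus.

Say that $C$ \emph{improves} on $A$ in order $s$ if some element of $C$ is $\succ_s$ every element of $A$. If there is no order in which both $C$ and $D$ improve on $A$, then they are unrelated at $A$. To see this, note that in each order one of $A\cup C\cup E$ and $A\cup D\cup E$ has the same best level as $A\cup E$.

\begin{lemma}\label{lem:profile}
Let $U$ be a continuous additive representation with $k\geq2$ states such that
\begin{itemize}
\item[$(*)$] every nonempty open set contains points $z_1,\dots,z_k$ with $u_s(z_s)>u_s(z_t)$ for all $s\neq t$.
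\end{itemize}
Then the $u_s$ generate $f$, and the MNWO is $k$. Sets $C,D$ are unrelated at $A$ only if there is no state in which both improve on $A$. Moreover, $(*)$ holds automatically if $\kp$ is rich with MNWO equal to $k$.
\end{lemma}

\begin{proof}
If $u_s(x)\leq\max_Au_s$ for all $s$, then $x\in f(A)$. So an essential element is the unique maximizer of some $u_s$, and the last assertion follows from (R1).

Assume $(*)$, so that no $u_s$ is constant on a nonempty open set. Let $u_s(x)>\max_Au_s$. As $X$ is connected, the open set $O=\{y:\max_Au_s<u_s(y)<u_s(x)\}$ is nonempty. Take $z$ in $O$ as in $(*)$. A small perturbation of $z_s$ that changes $u_s(z_s)$ changes $U(A\cup z)$ but not $U(A\cup z\cup\{x\})$. Hence $x\notin f(A)$. Thus the $u_s$ generate $f$. Fewer orders cannot, because $z$ has $k$ essential elements.

If $C$ and $D$ both improve on $A$ in state $s$, take $z$ as in $(*)$ with $u_s(z_s)$ above $\max_Au_s$ and below both $\max_Cu_s$ and $\max_Du_s$. With $E=z_{-s}$, the point $z_s$ lies in $f(A\cup C\cup E)\cap f(A\cup D\cup E)$ but not in $f(A\cup E)$.
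\end{proof}

The next lemma extracts coordinates from a rich preference. Let $X_s=\{z_s:z\in\Omega\}$. This set is open, and it is dense by (R1).

\begin{lemma}\label{lem:coord}
Let $\kp$ be continuous and rich. Each $\succeq_s$ has a continuous utility $v_s$ on $X_s$. For any such utilities, put $v(z)=(v_s(z_s))_s$ for $z\in\Omega$. There is a set $L\subseteq v(\Omega)$ such that:
\begin{enumerate}
\item $L$ is open in $\R^k$, connected, and closed under $\vee$;
\item $\Omega^\circ=v^{-1}(L)$ is dense in $\Omega$;
\item each $p\in L$ has a finite set $Z_p\subseteq v^{-1}(p)$ such that $v$ maps every neighborhood of $Z_p$ onto a neighborhood of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:reveal}, the upper contour set of a point of $X_s$ is closed. If $z\in\Omega$ and $z_s\succ_sy$, then $z_s\notin f(z_{-s}\cup\{y\})$. This persists when $z_s$ is perturbed, so lower contour sets are closed in $X_s$. Debreu's theorem gives $v_s$. By (R1), $v_s$ is nowhere locally constant.

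Call a product $N=N_1\times\dots\times N_k\subseteq\Omega$ a \emph{box} if each $N_s$ is the union of two connected open sets, possibly equal, whose images under $v_s$ intersect. Then $v(N)$ is a product of nondegenerate intervals. Boxes form a base for $\Omega$, since $X$ is locally connected. Two tuples with the same closure lie in a common box, made from arbitrarily small connected neighborhoods of their entries, because their mixed tuples lie in the open set $\Omega$.

Call $z\in\Omega$ \emph{rising} if each $z_s$ is a limit of points with larger $v_s$, and \emph{falling} if each is a limit of points with smaller $v_s$. Let $L$ be the set of values of $v$ taken both at a rising and at a falling tuple. Joins preserve each property, so $L$ is closed under $\vee$.

Let $N$ be a box and $t$ an interior point of $v_s(N_s)$. One of the two pieces of $N_s$ has an image containing both $t$ and a larger number. Being connected, that piece contains a point with value $t$ in the closure of $\{v_s>t\}$. The same holds for $\{v_s<t\}$. So the interior of $v(N)$ lies in $L$, which proves part 2.

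Conversely, let $p=v(z)=v(y)$ with $z$ rising and $y$ falling. Every box containing $z$ and $y$ has $p$ in the interior of its image. This proves part 3, with $Z_p$ the set of mixed tuples. It also shows that $L$ is the union of the interiors of the sets $v(N)$.

Finally, declare two boxes equivalent if they are joined by a finite chain of boxes in which consecutive members intersect. The equivalence classes partition $\Omega$ into open sets, and do not separate tuples with the same closure. By (R2) there is one class. Intersecting boxes contain a common box, so the interiors of their images intersect. Hence $L$ is connected.
\end{proof}

By (R1) and part 2, every nonempty open subset of $X$ contains a tuple from $\Omega^\circ$. So every menu is a limit of finite unions of such tuples, and each union has the closure of a single tuple in $\Omega^\circ$. We write $X^\circ_s=\{z_s:z\in\Omega^\circ\}$, a dense open set, and $L_s$ for the projection of $L$ on coordinate $s$, an open interval.

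\subsection{Proof of Proposition~\ref{prop:rich}}

Consider the second case, and let $G$ be the dense connected open set in the statement. For $x\in G$ define $z^h(x)$ by $z^h_s(x)=x+h\nabla u_s(x)/\|\nabla u_s(x)\|$. By first-order expansion, $z^h(x)$ satisfies the inequalities in $(*)$ for small $h>0$, uniformly on compact subsets of $G$. Lemma~\ref{lem:profile} gives the MNWO, and (R1) follows.

Suppose that a partition violates (R2). Fix $x^0\in G$, and take $y\in G^k$ in either class. Choose paths $x^s(\lambda)$ in $G$ from $y_s$ to $x^0$, with $0\leq\lambda\leq1$. For small $h$, consider the joins of $z^h(x^1(\lambda)),\dots,z^h(x^k(\lambda))$. At a given $\lambda$ all these joins have the same closure, and so the same class. The class is locally constant in $\lambda$: if $\lambda_n\to\lambda$, a subsequence of joins at $\lambda_n$ converges to a join at $\lambda$. At $\lambda=0$ the join is close to $y$, and at $\lambda=1$ it is $z^h(x^0)$. Thus $z^h(x^0)$ lies in both classes for small $h$, a contradiction.

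In the first case, the same tuples in the relative interior of $X$, with gradients taken in its affine hull, give $(*)$. The set $\Omega$ is convex, which gives (R2).

For the last assertion, the map $(x,b)\mapsto(\nabla u_s(x)+b_s)_s$ is a submersion. The conditions that one gradient vanish, or that two nonzero gradients have the same direction, define submanifolds of codimension $d$ and $d-1$. By parametric transversality (Guillemin and Pollack, 1974), for almost every $b$ the set $X\setminus G$ is a finite union of submanifolds of codimension at least two. Hence $G$ is dense and connected. \qed

\subsection{Proof of Theorem~\ref{thm:rep}}

Call a function \emph{additive} on a rectangle if its sums over the two diagonals are equal.

For part 1, Lemma~\ref{lem:profile} shows that each $\max_Au_s$ is additive on every rectangle. So is $U$, and Axiom~\ref{ax:1} follows. Under the hypothesis of Axiom~\ref{ax:2}, $x$ improves on $Z$ in exactly one state, so adding it changes $U$.

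Now assume the axioms and use Lemma~\ref{lem:coord}. Define $F:L\to\R$ by $F(v(z))=W(z)$. It is continuous by part 3 of that lemma. Suppose that $v(z)=p$ and $v(y)=p+he_s$ lie in $L$, with $h>0$. Then $z\cup\{y_s\}$ has the closure of $y$, and Axiom~\ref{ax:2} gives $F(p+he_s)\neq F(p)$. So on each cube in $L$, $F$ is strictly monotone in each variable, in a direction that does not depend on the other variables. The set $J=F(L)$ is therefore an open interval. It is dense in the range of $W$, so it is the interior of that range.

We shall use the following rectangles. If $p,q,q'\in L$, with $q,q'\geq p$, and no coordinate of both $q$ and $q'$ exceeds that of $p$, then tuples with values $p,q,q',q\vee q'$ form a rectangle.

\medskip\noindent\emph{Step 1: a scale for menus.}
Fix $r\in J$ and $p\in L$ with $F(p)=r$. Restrict $F$ to a small open square around $p$ in the first two coordinates. Axiom~\ref{ax:1}, applied to the rectangles $\{a_1,a_2\}\times\{b_0,b_1\}$ and $\{a_0,a_1\}\times\{b_1,b_2\}$, gives the hexagon condition (Appendix). So there is a continuous, strictly increasing $\psi_r$ with
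\[
\psi_r(F(a,b))=P(a)+Q(b)
\]
on the square. The functions $P$ and $Q$ have open ranges. Hence any three levels close enough to $r$ occur as three prescribed entries of a rectangle in the square. By Axiom~\ref{ax:1}, there is an open interval $J_r\ni r$ such that $\psi_r\circ W$ is additive on \emph{every} rectangle whose levels lie in $J_r$.

Let $r'\in J_r$. The square for $r'$ contains rectangles with $\psi_{r'}$-values $x-h,x,x,x+h$, for all $x$ near $\psi_{r'}(r')$ and all small $h$. So $\psi_r\circ\psi_{r'}^{-1}$ preserves midpoints there, and is affine. Consequently any two of the $\psi_r$ are affinely related near each common point of their intervals. Gluing (Appendix) gives a continuous, strictly increasing $\phi:J\to\R$ that is affinely related to $\psi_r$ on each $J_r$.

Extend $\phi$ to the endpoints of $J$ by limits, which may be infinite. Then $U=\phi\circ W$ is a continuous representation with values in $[-\infty,\infty]$.

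\medskip\noindent\emph{Step 2: a scale for each state.}
Put $G=\phi\circ F$. On a small cube around each $p\in L$, all mixed differences of $G$ vanish. So $G(t)=\sum_sg_s^p(t_s)$ there, with each $g^p_s$ continuous and strictly monotone. We claim that if $p_s=q_s$, then $g^p_s$ and $g^q_s$ are affinely related near $p_s$.

By comparing both with $p\vee q\in L$, we may assume that $p\leq q$ and $p_j<q_j$ for some $j\neq s$. Write $p[a,b]$ for $p$ with coordinates $s$ and $j$ replaced by $a$ and $b$. For $a,a'$ near $p_s$, $b$ near $p_j$ and $c$ near $q_j$, the points
\[
\begin{pmatrix}p[a,b]&q[a,c]\\p[a',b]&q[a',c]\end{pmatrix}
\]
form a rectangle. Take $a_0,a_1,a_2$ close to $p_s$ and equally spaced under $g^p_s$. Choose $b$ and $c$ so that
\[
G(p[a_1,b])=G(p[a_0,p_j]),\qquad G(q[a_1,c])=G(q[a_0,q_j]).
\]
The rectangles with parameters $(a_0,a_1,p_j,q_j)$ and $(a_1,a_2,b,c)$ are indifferent in their first rows and first columns. By Axiom~\ref{ax:1} they are indifferent in the remaining entry. This says that $a_0,a_1,a_2$ are equally spaced under $g^q_s$, and the claim follows.

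On overlapping cubes the functions $g^p_s$ agree locally up to constants. So the claim lets us glue all of them into a continuous, strictly increasing $g_s:L_s\to\R$. Now $G$ is locally an affine function of $(g_1(t_1),\dots,g_k(t_k))$, with nonzero slopes. Since $L$ is connected, it is a single such function. After rescaling and shifting the $g_s$, we have $G(t)=\sum_s\ep_sg_s(t_s)$ on $L$.

Write $\mathbf u(z)=(g_s(v_s(z_s)))_s$. Taking joins, for $z^1,\dots,z^m\in\Omega^\circ$ we obtain
\begin{equation}\label{eq:unions}
U(z^1\cup\dots\cup z^m)=\sum_s\ep_s\max_i\mathbf u_s(z^i).
\end{equation}

\medskip\noindent\emph{Step 3: extension to other menus.}
Say that a sequence in $\Omega^\circ$ \emph{shrinks to} $x$ if it converges to $(x,\dots,x)$. Every $x$ has such a sequence. Let $X^\circ$ be the set of $x$ having one along which $\mathbf u$ is bounded. It contains the dense set $\bigcap_sX_s^\circ$.

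Let $x\in X^\circ$. Let $\ell\in\R^k$ and $\ell'\in[-\infty,\infty]^k$ be limits of $\mathbf u$ along two sequences shrinking to $x$. By \eqref{eq:unions} and continuity, $U(\{x\}\cup y)$ is finite for all $y\in\Omega^\circ$. Suppose that $\ell_s\neq\ell_s'$. Both lie in the closure of the interval $g_s(L_s)$. So we can choose $y,y'\in\Omega^\circ$ with $\mathbf u(y')=\mathbf u(y)+he_s$, $h>0$, and with both $s$th coordinates strictly between $\ell_s$ and $\ell_s'$. By \eqref{eq:unions}, the difference $U(\{x\}\cup y')-U(\{x\}\cup y)$ equals $\ep_sh$ when computed along one sequence, and zero along the other. This contradiction shows that $\mathbf u$ has the same finite limit $u(x)=(u_s(x))_s$ along every sequence shrinking to $x$.

Let $x_n\to x\in X^\circ$. Choose $z^n\in\Omega^\circ$ with entries within $1/n$ of $x_n$. We may require $\|\mathbf u(z^n)-u(x_n)\|<1/n$ if $x_n\in X^\circ$, and $\|\mathbf u(z^n)\|>n$ otherwise. Since $z^n$ shrinks to $x$, eventually $x_n\in X^\circ$, and $u(x_n)\to u(x)$. So $X^\circ$ is open and $u$ is continuous. Passing to the limit in \eqref{eq:unions} gives $U(A)=\sum_s\ep_s\max_Au_s$ for all menus $A\subseteq X^\circ$. This proves part 2.

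\medskip\noindent\emph{Step 4: part 3.}
Let $z^n$ shrink to any $x\in X$. In case (a), choose $a,b\in\bigcap_sX_s^\circ$ with $a\ll x\ll b$. Free disposal gives $b\succeq_sz^n_s\succeq_sa$ for large $n$, so $\mathbf u(z^n)$ is bounded. In case (b), $U$ is finite everywhere and every $\ep_s$ is $1$. For a fixed $y\in\Omega^\circ$, convergence of $U(z^n\cup y)$ bounds each $\mathbf u_s(z^n)$ from above. Convergence of their sum $U(z^n)$ then bounds each from below. In both cases $x\in X^\circ$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

By Lemma~\ref{lem:profile} the $u_s$ generate $f$, so we apply Lemma~\ref{lem:coord} with $v_s=u_s$. The \emph{value} of a menu $A$ is the vector $(\max_Au_s)_s$. As before, the numbers $\sum_s\ep_sp_s$ with $p\in L$ make up the interior of the range of $U$. Write $V=\chi\circ U$, with $\chi$ strictly increasing.

\begin{lemma}\label{lem:cross}
Let $\mu$ and $\nu$ be nondecreasing functions. Define the \emph{overlap} of a cell $[a,a']\times[b,b']$ as the length of $[\mu(a),\mu(a')]\cap[\nu(b),\nu(b')]$.
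\begin{enumerate}
\item The mixed difference of $\max\{\mu,\nu\}$ over the cell is minus the overlap. If the overlap is zero, $\max\{\mu,\nu\}$ depends on at most one variable on the cell.
\item If $a'\leq c$ and $d'\leq b$, the cells $[a,a']\times[b,b']$ and $[c,c']\times[d,d']$ cannot both have positive overlap.
\end{enumerate}
\end{lemma}

\begin{proof}
The mixed difference of $\min\{\mu,\nu\}$ is the integral of the product of the indicators of the two intervals, and $\max\{\mu,\nu\}=\mu+\nu-\min\{\mu,\nu\}$. With zero overlap, either one interval lies above the other or one is a point. Two positive overlaps in part 2 would give $\nu(b)<\mu(a')\leq\mu(c)<\nu(d')\leq\nu(b)$.
\end{proof}

\noindent\emph{Part 1.} Let $\ep_1=\ep_2=\ep$. Fix $p\in L$ and put $r=\sum_s\ep_sp_s$. Choose an open set $O$ containing the entries of all tuples in $Z_p$. If $T$ is infinite, choose it so that $\sum_\tau\sup_O|w_\tau|<\infty$. For some $\rho>0$, the closed cube of half-width $\rho$ around $p$ lies in $L\cap v(\Omega\cap O^k)$. For $a,b\in[-\rho,\rho]$ choose tuples $z^a,y^b$ in $O$ with
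\begin{equation}\label{eq:axes}
v(z^a)=p+ae_1-\rho e_2,\qquad v(y^b)=p-\rho e_1+be_2.
\end{equation}

Let $m$ be even, $h=2\rho/m$, and $a_i=-\rho+ih$ for $0\leq i\leq m$. Put $A_i=\bigcup_{l\leq i}z^{a_l}$ and $B_j=\bigcup_{l\leq j}y^{a_l}$. With $\theta(x)=\chi(r+\ep x)$,
\[
\theta(a_i+a_j)=V(A_i\cup B_j)=\sum_\tau\eta_\tau\max\Big\{\max_{A_i}w_\tau,\ \max_{B_j}w_\tau\Big\}.
\]
The mixed difference of the left side is the same number $D_n$ on all grid cells whose lower corner has $i+j=n$. This number is a second difference of $\theta$ with step $h$. The second differences within $[-\rho,\rho]$ are those with $m/2\leq n\leq3m/2-2$, and each of these antidiagonals has at least $m/2$ cells.

Fix a finite set $T_0\subseteq T$, with $T_0=T$ if $T$ is finite, and put $\zeta=2\sum_{\tau\notin T_0}\sup_O|w_\tau|$. By Lemma~\ref{lem:cross}, the states in $T_0$ contribute to at most $|T_0|$ cells of each antidiagonal. The overlaps of the other states, summed over the whole grid, are at most $\zeta$. Hence
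\[
(m/2-|T_0|)\sum_{n=m/2}^{3m/2-2}|D_n|\leq\zeta.
\]
For $m\geq4|T_0|$, the slopes of $\theta$ between consecutive grid points of $[-\rho,\rho]$ therefore differ by at most $4\zeta/(mh)=2\zeta/\rho$. So at those points $\theta$ is within $4\zeta$ of its chord over $[-\rho,\rho]$.

Let $m$ grow through powers of two, and let $\zeta\to0$. Then $\theta$ equals its chord on a dense set, and everywhere on $[-\rho,\rho]$ by monotonicity. Thus $\chi$ is locally affine, and hence affine, on the interior of the range of $U$.

\medskip\noindent\emph{Part 2.} Take $p\in L$ and tuples $z^s$ with values $p+he_s$, for a small $h>0$. Adding $z^s$ to $\bigcup_{t\neq s}z^t$ changes $U$ by $\ep_sh$. So some state $\tau$ with $\eta_\tau=\ep_s$ has $\max_{z^s}w_\tau>\max_{z^t}w_\tau$ for all $t\neq s$. These states are distinct for distinct $s$, which proves the first assertion.

Now let $V$ be continuous with $k$ states. By Lemma~\ref{lem:profile} they generate $f$. Each $z\in\Omega$ thus determines a bijection $\pi$ such that $z_s$ is the unique maximizer of $w_{\pi(s)}$ in $z$. This bijection is locally constant in $z$. It does not change when one entry is replaced so as to give a tuple in $\Omega$ with the same closure, because the other $k-1$ entries still attain the same maxima. Passing through mixed tuples, we see that $\pi$ depends only on $f(z)$. By (R2) it is constant, and we relabel so that it is the identity.

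By \eqref{eq:reveal}, $w_s=g_s\circ u_s$ on $X_s$, with $g_s$ strictly increasing. Hence
\[
\chi\Big(\sum_s\ep_st_s\Big)=\sum_s\eta_sg_s(t_s)\quad\text{on }L.
\]
The right side has zero mixed differences, so $\chi$ locally preserves midpoints. It is therefore affine on the interior of the range of $U$, with some slope $\alpha>0$. It follows that $\eta_s=\ep_s$ and $g_s(t)=\alpha t+\beta_s$ on $L_s$. So $w_s=\alpha u_s+\beta_s$ on $X_s^\circ$, and on $X$ by continuity.

\medskip\noindent\emph{Part 3.} By part 2 all states of $U$ are positive, so part 1 applies. Fix $w=w_\tau$ and put $M(A)=\max_Aw$. Each term of $V$ is monotone under inclusion. If $f(A)=f(B)$, then $V(A)=V(A\cup B)=V(B)$, so $M(A)=M(B)$. We may thus regard $M$ as a function on $L$, with $M(p\vee q)=\max\{M(p),M(q)\}$.

Consider a closed cube in $L$ with lowest corner $p$ and side $h$. For $s\neq t$, the mixed difference of $M$ over the face at $p$ spanned by $e_s$ and $e_t$ is
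\[
M(p)-\min\{M(p+he_s),M(p+he_t)\}\leq0.
\]
By part 1 these numbers sum to zero over the states of $V$, so each is zero. Hence $M$ increases along at most one edge from $p$. Every point of the cube is a join of points on these edges, so $M$ depends on at most one coordinate on the cube.

Moreover, $M$ cannot equal a constant $c$ on a cube. The preimage of the cube contains a product of nonempty open sets, and in each of them we can pick a point with $w\neq c$. So on each cube $M$ is a strictly increasing function of exactly one coordinate. As $L$ is connected, it is always the same coordinate $s$.

Let $z\in\Omega^\circ$, and let $y$ have value $v(z)-he_s$ for a small $h>0$. Then $y\cup z_{-s}$ has the value of $y$, so $\max_{z_{-s}}w\leq M(y)<M(z)$. Thus $M(z)=w(z_s)$. If $z,z'\in\Omega^\circ$ and $u_s(z_s)\leq u_s(z_s')$, some join has $s$th entry $z'_s$, so $w(z_s)\leq w(z_s')$. Therefore $w=g\circ u_s$ on $X_s^\circ$ with $g$ nondecreasing. Since $M(t)=g(t_s)$ on $L$, the function $g$ is strictly increasing.

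Now suppose that $u_s(x)<u_s(y)$ for some $x,y\in X$. By connectedness and density there are $a,b\in X_s^\circ$ with $u_s(x)<u_s(a)<u_s(b)<u_s(y)$. Continuity gives $w(x)\leq w(a)<w(b)\leq w(y)$. The same argument applies with $u_s$ and $w$ exchanged, so they induce the same order on $X$. Finally, every $s$ arises from some $\tau$, because $V$ increases in the direction $e_s$. \qed

\subsection{Proof of Theorem~\ref{thm:fin}}

\emph{Part 1.} We may assume that $I$ is nondegenerate, and that $K^2\delta$ is below a small constant depending on $U$ and $I$. Otherwise we take $\alpha$ close to zero, $\beta$ the midpoint of $I$, and $C$ large. Since $Y$ is finite, $V=\chi\circ U$ for a continuous, strictly increasing $\chi:\R\to\R$. Let $\ep_1=\ep_2=\ep$.

Fix a map that rounds each point of $X$ to a point of $Y$ within $\delta$. Rounding a menu changes $U$ by at most $\gamma=k\Lambda\delta$, where $\Lambda$ is a common Lipschitz constant. By compactness there is $\rho>0$ such that every $r\in I$ equals $\sum_s\ep_sp_s$ for some $p$ whose closed cube of half-width $\rho$ lies in $L$. Put $h=\rho/(4K)$. We may assume that $96\gamma\leq h$ and $96\gamma|I|\leq h^2$.

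Fix $r\in I$, and choose tuples as in \eqref{eq:axes}. Let $A_a$ be the set of roundings of the entries of all $z^{a'}$ with $a'\leq a$. Define $B_b$ from the $y^{b'}$ in the same way. These are nested families of menus from $Y$, and
\[
|U(A_a\cup B_b)-r-\ep(a+b)|\leq\gamma.
\]
Consider the $K+1$ squares of half-width $h$ centered at $(3ih,-3ih)$, for $0\leq i\leq K$. By Lemma~\ref{lem:cross}, each state of $V$ has positive overlap on at most one of them. So on some square $V(A_a\cup B_b)$ is a function of $a$ plus a function of $b$. After recentering and absorbing $\ep$, we obtain functions $P,Q$ on $[-h,h]$ with
\begin{equation}\label{eq:sandwich}
\chi(r+a+b-\gamma)\leq P(a)+Q(b)\leq\chi(r+a+b+\gamma).
\end{equation}

Put
\[
\lambda(r)=\frac{\chi(r)-\chi(r-h)}{h},\qquad \omega=\sup_{|x|\leq h}\big[\chi(r+x+\gamma)-\chi(r+x-\gamma)\big].
\]
By \eqref{eq:sandwich}, for every $|y|\leq h$,
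\[
\omega\leq P(2\gamma)-P(-2\gamma)\leq\chi(r+y+3\gamma)-\chi(r+y-3\gamma).
\]
The interval $[r-h,r]$ contains at least $h/(12\gamma)$ nonoverlapping intervals of length $6\gamma$. Summing over them gives $\omega\leq12\gamma\lambda(r)$.

Also by \eqref{eq:sandwich}, $P(a)+Q(b)$ is within $\omega$ of $\chi(r+a+b)$ when $|a+b|\leq h$. So for $0\leq\ell\leq h$ and $-h\leq b\leq0$,
\begin{equation}\label{eq:cauchy}
|\chi(r+\ell)-\chi(r)-\chi(r+b+\ell)+\chi(r+b)|\leq4\omega.
\end{equation}
Averaging over $b$ shows that $\chi(r+\ell)-\chi(r)$ is within $4\omega$ of
\[
\frac1h\int_0^\ell\big[\chi(r+x)-\chi(r+x-h)\big]\,dx.
\]
By \eqref{eq:cauchy} with $b=-h$, the integrand is within $4\omega$ of $h\lambda(r)$. Hence
\begin{equation}\label{eq:local}
|\chi(r+\ell)-\chi(r)-\lambda(r)\ell|\leq96\gamma\lambda(r)\qquad(r\in I,\ 0\leq\ell\leq h).
\end{equation}

Taking $\ell=h$ gives $|\lambda(r+h)/\lambda(r)-1|\leq96\gamma/h$. Let $r_0=\min I$ and $r_j=r_0+jh$. If $r_j\in I$ then $j\leq|I|/h$, so
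\[
|\lambda(r_j)/\lambda(r_0)-1|\leq192\gamma|I|/h^2.
\]
Write $x\in I$ as $r_j+\ell$ with $0\leq\ell<h$. Use $\chi(r_j)-\chi(r_0)=h\sum_{i=1}^j\lambda(r_i)$, and apply \eqref{eq:local} at $r_j$. We obtain
\[
\left|\frac{\chi(x)-\chi(r_0)}{\lambda(r_0)}-(x-r_0)\right|\leq\frac{192\gamma|I|^2}{h^2}+288\gamma.
\]
The right side is at most $CK^2\delta$, which proves \eqref{eq:rate}.

\medskip\noindent\emph{Part 2.} The preference is rich by Proposition~\ref{prop:rich}. Let $n$ be the largest multiple of four with $n+2\leq K$, so that $n\geq K/3$. Put
\[
m=\lceil2/(n\delta)\rceil,\qquad h=1/n,\qquad\sigma=h/m,\qquad\kappa=1/(20hm).
\]
Then $m\geq n$ and $\delta/4\leq\sigma\leq\delta/2$. Since $\kappa=n^2\sigma/20$, we have $K^2\delta/720\leq\kappa\leq1/20$. Write $\bar\imath\in\{0,\dots,m-1\}$ for the residue of $i$ modulo $m$, and let
\[
Y=\Big\{\Big(\sigma i+\frac{\sigma\bar\imath}{2m},\ \sigma j\Big):0\leq i,j<nm\Big\}.
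\]
This set is $\delta$-dense and closed under $\vee$. Let $\Delta(q)$ be the distance from $q$ to $2h\mathbf Z$. Define $V(A)=\Phi(\max_Ax_1,\max_Ax_2)$, where
\[
\Phi(a,b)=a+b-\kappa\big[(a+b)^2+\Delta(a-b)^2\big].
\]

\emph{$V$ is additive.} Let $t$ range over the $n/2$ odd multiples of $h$ in $(0,1)$. For $|q|\leq1$,
\[
q^2-\Delta(q)^2=4h\sum_t\big[\max\{q-t,0\}+\max\{-q-t,0\}\big].
\]
Hence
\[
\Phi(a,b)=g(a)+g(b)+4h\kappa\sum_t\big[\max\{a-t,b\}+\max\{a,b-t\}\big],
\]
where $g(a)=(1-2\kappa)a-2\kappa a^2$ is increasing on $[0,1]$. Each of the $n+2$ terms, evaluated at $(\max_Ax_1,\max_Ax_2)$, equals its own maximum over $A$. So $V$ has $n+2\leq K$ positive states.

\emph{$V$ represents $\kp$ on $Y$.} At the point $(a,b)\in Y$ with indices $(i,j)$, put $N=i+j$. Then
\[
a+b=\sigma\Big(N+\frac{\bar\imath}{2m}\Big),\qquad a-b\equiv\sigma\Big(2\bar\imath-N+\frac{\bar\imath}{2m}\Big)\pmod{2h}.
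\]
The sum $a+b$ determines $N$ and $\bar\imath$, and hence $\Phi$.

Suppose that $a+b$ increases by $x>0$ from one point of $Y$ to another. If $N$ is unchanged, then $a-b$ changes by $(4m+1)x\leq5mx$ modulo $2h$. As $\Delta^2$ is $2h$-Lipschitz, it changes by at most $10hmx$. If $N$ changes, then $x\geq\sigma/2$, and $\Delta^2$ changes by at most $h^2\leq2hmx$. In both cases $(a+b)^2$ increases by at most $4x\leq4hmx$. So $\Phi$ increases by at least $x(1-14hm\kappa)>0$.

\emph{$V$ is far from affine in $U$.} The set $Y$ contains the points $(r/2,r/2)$ for $r=\frac12,1,\frac32$. At the corresponding singletons, $U=r$ and $V=r-\kappa r^2$. Let $E$ be the largest error in \eqref{eq:rate}. The second difference over these three menus gives $\alpha\kappa/2\leq4E$. The difference between the outer two gives $\alpha\geq1-2E$. So either $E\geq1/4$, or $\alpha\geq1/2$ and $E\geq\kappa/16$. In both cases $E\geq\kappa/16\geq K^2\delta/11520$. \qed

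\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Chambers, C.~P., F. Echenique and N.~S. Lambert (2021). Recovering preferences from finite data. \emph{Econometrica} 89.
\item Chambers, C.~P., F. Echenique and N.~S. Lambert (2023). Recovering utility. arXiv:2301.11492.
\item Chambers, C.~P., A.~D. Miller and M.~B. Yenmez (2020). Closure and preferences. \emph{Journal of Mathematical Economics} 88.
\item Chateauneuf, A. and P. Wakker (1993). From local to global additive representation. \emph{Journal of Mathematical Economics} 22.
\item Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press.
\item Debreu, G. (1964). Continuity properties of Paretian utility. \emph{International Economic Review} 5.
\item Dekel, E., B.~L. Lipman and A. Rustichini (2001). Representing preferences with a unique subjective state space. \emph{Econometrica} 69.
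\item Dekel, E., B.~L. Lipman and A. Rustichini (2009). Temptation-driven preferences. \emph{Review of Economic Studies} 76.
\item Dekel, E., B.~L. Lipman, A. Rustichini and T. Sarver (2007). Representing preferences with a unique subjective state space: a corrigendum. \emph{Econometrica} 75.
\item Dilworth, R.~P. (1950). A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51.
\item Gorno, L. (2016). Additive representation for preferences over menus in finite choice settings. \emph{Journal of Mathematical Economics} 65.
\item Guillemin, V. and A. Pollack (1974). \emph{Differential Topology}. Prentice-Hall.
\item Gul, F. and W. Pesendorfer (2001). Temptation and self-control. \emph{Econometrica} 69.
\item Hamze Bajgiran, H. and F. Echenique (2022). A mathematical theory of classifiers; representations and applications. arXiv:2202.05339.
\item Hyers, D.~H. (1941). On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences} 27.
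\item Kopylov, I. (2009). Finite additive utility representations for preferences over menus. \emph{Journal of Economic Theory} 144.
\item Kopylov, I. (2018). Combinatorial subjective state spaces. Working paper.
\item Kreps, D.~M. (1979). A representation theorem for ``preference for flexibility.'' \emph{Econometrica} 47.
\item Nehring, K. (1999). Preference for flexibility in a Savage framework. \emph{Econometrica} 67.
\item Richter, M. and A. Rubinstein (2015). Back to fundamentals: equilibrium in abstract economies. \emph{American Economic Review} 105.
\item Wakker, P. (1989). \emph{Additive Representations of Preferences}. Kluwer.
\item Wakker, P. (1993). Additive representations on rank-ordered sets II: the topological approach. \emph{Journal of Mathematical Economics} 22.
\end{list}

\appendix
\section{Appendix: classical tools}

\paragraph{Continuous utility (Debreu, 1964).} A weak order with closed upper and lower contour sets on a second countable space has a continuous utility function.

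\paragraph{The hexagon theorem (Wakker, 1989, Theorem III.4.1).} Let $F$ be a continuous function on a product of two nondegenerate intervals, strictly monotone in each variable. Suppose that
\[
F(a_1,b_0)=F(a_0,b_1)\quad\text{and}\quad F(a_2,b_0)=F(a_1,b_1)=F(a_0,b_2)
\]
always imply $F(a_2,b_1)=F(a_1,b_2)$. Then $\psi(F(a,b))=P(a)+Q(b)$ for some continuous $P,Q$ and some continuous, strictly increasing $\psi$.

\paragraph{Midpoints and gluing.} A monotone function on an open interval that locally preserves midpoints is affine. Suppose next that an open interval is covered by open intervals, each carrying a continuous, strictly monotone function, and that any two of these functions are affinely related near each common point. Then one continuous, strictly increasing function on the whole interval is affinely related to each of them. To construct it, start from one function, negated if necessary, and continue it through overlapping intervals. The continuation is unique, because a locally affine function on an interval is affine.

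\end{document}
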